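\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{bound}{Bound}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Optimal Norm for Sparse Hoffman Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hoffman constant of the LASSO optimality system depends on the norm in which it is measured. In the Euclidean norm it grows with the number $d$ of features. In the maximum norm, the known dimension-free bounds that hold on all supports of size $s$ use at least of order $s^2$ samples. In this paper, we ask which norm is best when the $n\times d$ design may also be chosen freely. The answer is the Euclidean norm of the $s$ largest coordinates. If a $2$-convex symmetric norm has distortion $D$ from this norm, then every normalized design has sparse Hoffman constant at least $D\sqrt{s/n-s/d}$. Consequently, a bounded constant costs $\min(d,sD^2)$ samples, up to one logarithmic factor. Among all symmetric norms, the optimal one is unique up to logarithmic distortion. Among $\ell_p$ norms, the best exponent is $p=2\log d/\log s$, at a cost of about $s^{2-\log s/\log d}$ samples. We also show that mutual incoherence on all supports of size at most $s$ forces $s\le2+\sqrt{32n}$ whenever $d\ge4n$, with no margin and no eigenvalue bound. Hence no normalized design of this shape allows uniform support recovery by the LASSO or orthogonal matching pursuit beyond sparsity of order $\sqrt n$.
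\end{abstract}

\section{Introduction}

A Hoffman bound converts the residual of a linear system into a bound on the distance to its solutions~\citep{hoffman}. For the LASSO, \citet{cmy} made this conversion explicit. On a fixed active set, the constant is the norm of the inverse of a block triangular matrix. One block of that inverse records the curvature of the active features, and another records their interaction with the inactive ones.

Their analysis shows that the choice of norm matters. The $\ell_1$ and $\ell_2$ constants accumulate contributions from all inactive features. The $\ell_\infty$ constant avoids this, but the conditions used to bound it ask for $n\gtrsim s^2\log d$ samples, and \citet[Section 6.1]{cmy} note that they do not establish the necessity of the quadratic dependence. Sparse estimation itself needs only $n\asymp s\log(ed/s)$. This leaves two possible remedies: a better design, or a better norm.

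In this paper, we show that a better design gains at most a logarithm in these norms, while a better norm closes the gap. The relevant norm is the \emph{top-$s$ norm}
\[
 \|x\|_{[s]}:=\max_{|T|\le s}\|x_T\|_2 .
\]
Our results, all of which concern bounds that are uniform over sparse active sets, are as follows.
\begin{enumerate}
\item[(i)] The sample cost of any $2$-convex symmetric norm is determined, up to one logarithmic factor, by its distortion from the top-$s$ norm (Theorem~\ref{thm:main} and Corollary~\ref{cor:samples}).
\item[(ii)] Every symmetric norm with nearly optimal sample cost is close to the top-$s$ norm (Theorem~\ref{thm:unique}).
\item[(iii)] The best attainable $\ell_p$ constant has three regimes, with transitions at $p=2$ and $p=2\log d/\log s$ (Theorem~\ref{thm:lp}).
\item[(iv)] Uniform mutual incoherence requires $n\gtrsim\min(d,s^2\log d/\log s)$ for every normalized design, however ill conditioned (Theorem~\ref{thm:mic}).
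\end{enumerate}
We also show that a curvature condition cannot control the Hoffman constant in any absolute norm, even one chosen after seeing the design (Proposition~\ref{prop:re}).

For practitioners, these results indicate how to measure a Karush--Kuhn--Tucker (KKT) residual. On a restricted isometry design, its $s$ largest entries control both the coefficient error and the subgradient error on a given active set, with no factor depending on $s$ or $d$.

Section~\ref{sec:background} gives definitions and reviews earlier work. Section~\ref{sec:extremal} constructs the active sets that witness our lower bounds. Section~\ref{sec:norms} treats general symmetric norms, and Section~\ref{sec:lp} specializes to $\ell_p$. Section~\ref{sec:statistics} turns to the incoherence and restricted eigenvalue conditions. Section~\ref{sec:discussion} lists the questions that remain.

\section{Background and Related Work}
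\label{sec:background}

\subsection{The Sparse Hoffman Constant}

Throughout, $2\le s\le d/2$, $0<\lambda\le1$ and $L:=\log(ed/s)$. The letters $c$ and $C$ denote positive absolute constants. Vectors indexed by a subset of $[d]$ are extended by zeros.

The LASSO minimizes $\frac1{2n}\|A\beta-y\|_2^2+\lambda\|\beta\|_1$, where $A\in\R^{n\times d}$. Let $G=A^\top A/n$, and let $a_j$ be the $j$th column of $A/\sqrt n$. We call $A$ \emph{admissible} if every $a_j$ is a unit vector and any $s$ of them are linearly independent. In that case $n\ge s$, and the sparse curvature
\[
 \gamma:=\min_{1\le|S|\le s}\lambda_{\min}(G_{SS})
\]
lies in $(0,1]$. On an active set $S$ with fixed signs, the KKT equations are linear in the coefficients $\beta_S$ and the subgradients $g_{S^c}$. Their matrix and its inverse are
\[
 M_S=\begin{pmatrix}G_{SS}&0\\G_{S^cS}&\lambda I\end{pmatrix},\qquad
 M_S^{-1}=\begin{pmatrix}G_{SS}^{-1}&0\\-B_S/\lambda&I/\lambda\end{pmatrix},\qquad
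 B_S:=G_{S^cS}G_{SS}^{-1}.
\]

\begin{definition}[Sparse affine Hoffman constant; \citet{cmy}]
For an admissible design $A$ and a norm $\|\cdot\|_V$ on $\R^d$, set
\[
 H_s^V(A):=\max_{|S|\le s}\|M_S^{-1}\|_{V\to V}.
\]
\end{definition}

An operator norm dominates the spectral radius, and $M_S^{-1}$ is block triangular. Therefore, in every norm,
\begin{equation}
\label{eq:trivial}
 H_s^V(A)\ge\max(1/\gamma,\,1/\lambda).
\end{equation}

A norm is \emph{absolute} if it is invariant under sign changes. It is then nondecreasing in each $|x_j|$. For such a norm, the constant at penalty $\lambda$ lies between its value at $\lambda=1$ and $1/\lambda$ times that value. The value at $\lambda=1$ is bounded exactly when both $G_{SS}^{-1}$ and $B_S$ are. This leads to our question.

\begin{problem}[Sample complexity of a norm]
For $K\ge2$, find the least $n$ for which some admissible $n\times d$ design has $H_s^V(A)\le K$ at $\lambda=1$. We denote this number by $N_K(V)$.
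\end{problem}

\subsection{Symmetric Norms and Distortion}

A norm is \emph{symmetric} if it is invariant under signed permutations. We scale such norms so that $\|e_1\|_V=1$, and write $\varphi(m):=\|e_1+\dots+e_m\|_V$. A symmetric norm is \emph{$2$-convex} if
\[
 \Phi(w):=\|(\sqrt{w_1},\dots,\sqrt{w_d})\|_V^2
\]
is convex on $\R_+^d$. Examples are $\ell_p$ for $2\le p\le\infty$ and the top-$m$ norms for all $m$. The latter are dual to the $k$-support norms of \citet{argyriou}.

\begin{definition}[Distortion from the top-$s$ norm]
\[
 D_s(V):=\sup_{x\ne0}\frac{\|x\|_V}{\|x\|_{[s]}}\cdot\sup_{x\ne0}\frac{\|x\|_{[s]}}{\|x\|_V}.
\]
\end{definition}

\begin{lemma}[Distortion of a $2$-convex norm]
\label{lem:distortion}
Let $V$ be symmetric and $2$-convex. Every $m$-sparse vector $x$ satisfies $\|x\|_V\ge\varphi(m)\|x\|_2/\sqrt m$, and
\[
 D_s(V)=\frac{\max(\sqrt s,\varphi(d))}{\varphi(s)}.
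\]
\end{lemma}
\begin{proof}
Average the vector $(x_j^2)$ over the permutations of an $m$-set containing its support. Convexity of $\Phi$ gives the first claim. Applying it to the $s$ largest entries of an arbitrary $x$ shows that $\|x\|_{[s]}/\|x\|_V\le\sqrt s/\varphi(s)$, with equality at $e_1+\dots+e_s$.

Next let $t$ be the $s$th largest of the numbers $x_j^2$. Then $\|x\|_{[s]}^2=st+\sum_j(x_j^2-t)_+$. The function $\Phi$ is monotone, homogeneous and convex, and hence subadditive. Therefore
\[
 \|x\|_V^2\le t\varphi(d)^2+\sum_j(x_j^2-t)_+\le\max\bigl(1,\varphi(d)^2/s\bigr)\|x\|_{[s]}^2 .
\]
Equality holds at $e_1$ or at $e_1+\dots+e_d$. Multiplying the two suprema gives the formula.
\end{proof}

\subsection{Statistical Conditions and Earlier Lower Bounds}

The restricted isometry constant is $\delta_{2s}:=\max_{|T|\le2s}\|G_{TT}-I\|_2$. We use the following consequence of \citet[Theorem 9.2]{foucart}. There is an absolute constant $C_0\ge1$ such that, for $0<\delta<1$,
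\begin{equation}
\label{eq:rip}
 n\ge C_0\delta^{-2}sL\quad\Longrightarrow\quad
 \text{some }A\in\{\pm1\}^{n\times d}\text{ has }\delta_{2s}\le\delta .
\end{equation}
Such a design is admissible, with $\gamma\ge1-\delta$.

The mutual incoherence condition asks that $\|B_S\|_\infty\le1-\eta$, where the norm is the largest absolute row sum. The version $\|B_S\|_\infty<1$ is the exact recovery condition of \citet{tropp}, and the version for a single sign pattern is the irrepresentability condition of \citet{zhao}. For one support fixed in advance, a Gaussian design recovers the signs from about $2s\log d$ samples~\citep{wainwright}.

Several quadratic lower bounds are known for uniform guarantees. The bounds of \citet{welch} and \citet{alon} limit pairwise coherence, and \citet{schnass} extend the former to cumulative coherence. These limit only sufficient conditions for mutual incoherence, which can hold on every support even when the columns are almost parallel~\citep{elvira}. \citet{rauhut} shows that uniform greedy recovery fails at the usual sample size for random partial Fourier matrices. \citet{chen} show that about $s^2$ samples are needed for optimal $\ell_\infty$ estimation in an adaptive model. We are not aware of an earlier quadratic lower bound on the exact recovery condition itself that covers every normalized design.

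Restricted isometries in $\ell_p$ were studied by \citet{allenzhu}. Their condition concerns $\|Ax\|_p$. Here the loss remains quadratic, and the norm measures the inverse Gram blocks. Lemma~\ref{lem:placement} below uses the averaging over signed permutations familiar from lower bounds on Kolmogorov widths~\citep{gluskin}, where the quantity $s^{1-2/p}d^{2/p}$ also occurs.

\section{Extremal Active Sets}
\label{sec:extremal}

In this section, $A$ is admissible, $n<d$, and
\[
 \omega:=\sqrt{\frac1n-\frac1d}.
\]
Rank deficiency forces the inactive block of $M_S^{-1}x$ to be large for suitable residuals $x$. We then transfer this to the active block by choosing $S$ extremally.

\subsection{The Inactive Contribution}

For $x\in\R^d$ and a set $S\supseteq\supp(x)$ with $|S|\le s$, define
\[
 z(S):=G_{SS}^{-1}x_S,\qquad v(S):=B_Sx_S,\qquad f(S):=x_S^\top G_{SS}^{-1}x_S .
\]
The vectors $z(S)$ and $v(S)$ are supported on $S$ and $S^c$ respectively, and
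\begin{equation}
\label{eq:split}
 M_S^{-1}x=z(S)-v(S)/\lambda,\qquad Gz(S)=x+v(S).
\end{equation}

\begin{lemma}[Placement of a residual]
\label{lem:placement}
Every nonzero $s$-sparse vector has a signed permutation $x$ such that
\begin{equation}
\label{eq:placement}
 \|v(S)\|_2^2\ge d\omega^2\|x\|_2^2\qquad\text{for all }S\supseteq\supp(x)\text{ with }|S|\le s.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the row space of $A$. A uniformly random signed permutation $x$ has $\mathbb E\,xx^\top=\|x\|_2^2I/d$, so some choice satisfies $\|\Pi x\|_2^2\le(n/d)\|x\|_2^2$. By \eqref{eq:split}, the vector $x+v(S)$ lies in the row space. Since $x\perp v(S)$,
\[
 \|x\|_2^4=\langle\Pi x,x+v(S)\rangle^2\le\frac nd\|x\|_2^2\bigl(\|x\|_2^2+\|v(S)\|_2^2\bigr).
\]
Rearranging and using $d/n-1=d\omega^2$ proves the claim.
\end{proof}

\subsection{The Active Contribution}

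\begin{lemma}[Activating one feature]
\label{lem:increment}
Let $S\supseteq\supp(x)$, $|S|<s$ and $k\notin S$, and put $T=S\cup\{k\}$. Then
\[
 v_k(S)^2\le f(T)-f(S)\le z_k(T)^2 .
\]
\end{lemma}
\begin{proof}
Set $\sigma^2=1-G_{kS}G_{SS}^{-1}G_{Sk}\in(0,1]$ and $w=e_k-G_{SS}^{-1}G_{Sk}$. Block inversion gives $G_{TT}^{-1}=(G_{SS}^{-1}\oplus0)+\sigma^{-2}ww^\top$. As $x_k=0$, we have $w^\top x=-v_k(S)$. Hence
\[
 f(T)-f(S)=v_k(S)^2/\sigma^2,\qquad z_k(T)=-v_k(S)/\sigma^2 .
\]
Both inequalities follow from $\sigma^2\le1$.
\end{proof}

A large inactive entry thus becomes a large active entry when its feature is added. Later additions could shrink that entry again, so a greedy construction does not suffice. Maximizing $f$ keeps all the added entries large at once.

\begin{proposition}[Two extremal active sets]
\label{prop:extremal}
Let $x$ satisfy \eqref{eq:placement} and $\|x\|_2=1$. Suppose that $J=\supp(x)$ has size $h<s$.
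\begin{enumerate}
\item[(i)] Some $S\supseteq J$ with $|S|=s$ has $|z_k(S)|\ge\omega$ for every $k\in S\setminus J$.
\item[(ii)] Some $S\supseteq J$ with $|S|<s$ has $\|v(S)\|_\infty^2\le1/(\gamma(s-h))$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $h\le m\le s$, let $S_m$ maximize $f$ among the $m$-sets containing $J$, and put $F_m=f(S_m)$. Lemma~\ref{lem:increment} and \eqref{eq:placement} give
\begin{equation}
\label{eq:increments}
 F_{m+1}-F_m\ge\|v(S_m)\|_\infty^2\ge\omega^2\qquad(h\le m<s).
\end{equation}
For $k\in S_s\setminus J$, the other inequality of Lemma~\ref{lem:increment} gives
\[
 z_k(S_s)^2\ge f(S_s)-f(S_s\setminus\{k\})\ge F_s-F_{s-1}\ge\omega^2,
\]
which proves (i). The $s-h$ increments in \eqref{eq:increments} sum to at most $F_s\le1/\gamma$. Taking the smallest one proves (ii).
\end{proof}

\section{The Sample Complexity of a Norm}
\label{sec:norms}

\subsection{An Upper Bound from Restricted Isometry}

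The upper bound is a standard restricted isometry estimate followed by a change of norm.

\begin{bound}[Hoffman bound via distortion]
\label{bound:upper}
If $A$ is admissible and $\delta:=\delta_{2s}<1$, then every absolute norm satisfies
\[
 \lambda H_s^V(A)\le1+\frac{\delta}{1-\delta}D_s(V).
\]
\end{bound}
\begin{proof}
Take $|S|\le s$ and any $x\in\R^d$, and put $z=G_{SS}^{-1}x_S$. Then
\begin{equation}
\label{eq:perturb}
 M_S^{-1}x=\begin{pmatrix}I&0\\0&I/\lambda\end{pmatrix}\bigl(x-(G-I)z\bigr).
\end{equation}
The diagonal factor has norm at most $1/\lambda$. Applying restricted isometry to $S\cup T$ for each $|T|\le s$ yields
\[
 \|(G-I)z\|_{[s]}\le\delta\|z\|_2\le\frac{\delta}{1-\delta}\|x\|_{[s]} .
\]
Passing to the norm $V$ on both sides costs the factor $D_s(V)$.
\end{proof}

In particular, $\delta_{2s}\le1/2$ gives a Hoffman constant of at most $2/\lambda$ in the top-$s$ norm.

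\subsection{A Lower Bound for Every Design}

The change of norm above might appear wasteful. The next result shows that no design avoids it.

\begin{theorem}[Universal lower bound]
\label{thm:main}
Let $A$ be admissible with $n<d$, and let $V$ be symmetric and $2$-convex. Then
\begin{equation}
\label{eq:main}
 H_s^V(A)\ge D_s(V)\sqrt{\frac sn-\frac sd}
 \qquad\text{and}\qquad
 \lambda H_s^V(A)\ge\frac\gamma2\,D_s(V)\sqrt{\frac sn-\frac sd}.
\end{equation}
\end{theorem}
\begin{proof}
Write $H=H_s^V(A)$. By Lemma~\ref{lem:distortion},
\[
 D_s(V)\sqrt{\frac sn-\frac sd}=\max\left(\frac{\omega\sqrt s\,\varphi(d)}{\varphi(s)},\ \frac{\omega s}{\varphi(s)}\right).
\]
We treat the two terms in turn.

Apply Lemma~\ref{lem:placement} to $e_1+\dots+e_s$, and let $S$ be the support of the resulting $x$. By \eqref{eq:split} and Lemma~\ref{lem:distortion} with $m=d$,
\[
 \lambda H\varphi(s)\ge\|v(S)\|_V\ge\frac{\varphi(d)}{\sqrt d}\|v(S)\|_2\ge\omega\sqrt s\,\varphi(d).
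\]
Since $\lambda,\gamma\le1$, this covers the first term in both claims.

Next apply Lemma~\ref{lem:placement} to $e_1$. Condition \eqref{eq:placement} is unaffected by an overall sign, so we may take $x=e_j$. Let $S$ be given by Proposition~\ref{prop:extremal}(i), and put $z=G_{SS}^{-1}e_j$. We have $1\le z_j\le1/\gamma$, so $\|z\|_1\ge\omega s$. By symmetry of $G_{SS}^{-1}$, the $j$th coordinate of $M_S^{-1}\sign(z)$ is $\|z\|_1$. As $\|\cdot\|_V\ge\|\cdot\|_\infty$, we obtain $H\varphi(s)\ge\omega s$. This proves the first claim.

Finally, put $S'=S\setminus\{j\}$. The equation $G_{S'S'}z_{S'}+G_{S'j}z_j=0$ shows that row $j$ of $B_{S'}$ is $-z_{S'}^\top/z_j$. The $j$th coordinate of $M_{S'}^{-1}\sign(z_{S'})$ is therefore
\[
 \frac{\|z_{S'}\|_1}{\lambda z_j}\ge\frac{\gamma\omega(s-1)}{\lambda}\ge\frac{\gamma\omega s}{2\lambda}.
\]
Thus $\lambda H\varphi(s)\ge\gamma\omega s/2$, which proves the second claim.
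\end{proof}

The second inequality covers the small penalties used in statistics. It shows that the distortion and the factor $1/\lambda$ multiply whenever the curvature is bounded below.

\begin{corollary}[Sample complexity from distortion]
\label{cor:samples}
For every $2$-convex symmetric norm and every $K\ge2$,
\[
 \frac12\min\left(d,\frac{sD_s(V)^2}{K^2}\right)\le N_K(V)\le\min\bigl(d,\,CsD_s(V)^2L\bigr).
\]
\end{corollary}
\begin{proof}
If $H_s^V(A)\le K$ and $n<d$, then \eqref{eq:main} gives $1/n\le1/d+K^2/(sD_s(V)^2)$, which implies the lower bound. For the upper bound, use either $A=\sqrt d\,I_d$, or Bound~\ref{bound:upper} and \eqref{eq:rip} with $\delta=1/(2D_s(V))$.
\end{proof}

Both ends of this range occur. Appendix~\ref{app:log} shows that the factor $L$ is present for the top-$s$ norm, and absent for $\ell_\infty$ when $d$ is polynomial in $s$. It also shows that no norm whatsoever improves on the order $sL$ attained by the top-$s$ norm.

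\subsection{Uniqueness of the Optimal Norm}

We now drop $2$-convexity. A bounded Hoffman constant at a nearly optimal sample size still determines the norm.

\begin{theorem}[Rigidity of the top-$s$ norm]
\label{thm:unique}
Let $A$ be admissible with $n\le d/2$, and let $V$ be any symmetric norm. Then
\[
 D_s(V)\le24\,H_s^V(A)^{5/2}\,(n/s)^{3/2}.
\]
\end{theorem}
\begin{proof}
Write $H=H_s^V(A)\ge1$, $\theta=\omega\sqrt s\le1$ and $\kappa=\varphi(d)/\sqrt s$. We first show that
\begin{equation}
\label{eq:euclidean}
 \frac{\kappa\theta^2\sqrt{\gamma/2}}{H}\|u\|_2\le\|u\|_V\le\frac{2\kappa H}{\theta}\|u\|_2
 \qquad\text{whenever }|\supp(u)|\le s/2.
\end{equation}
Let $x$ be a Euclidean unit vector with at most $s/2$ nonzero entries. Both $V$ and its dual norm $V^*$ are symmetric, so in estimating these norms of $x$ we may assume \eqref{eq:placement}.

For the set $S$ in Proposition~\ref{prop:extremal}(ii), the vector $v=v(S)$ satisfies
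\[
 \|v\|_1\ge\|v\|_2^2/\|v\|_\infty\ge d\omega^2\sqrt{\gamma s/2}.
\]
Averaging $(|v_j|)$ over all permutations gives $\|v\|_V\ge\varphi(d)\|v\|_1/d$. Hence $H\|x\|_V\ge\|v\|_V\ge\kappa\theta^2\sqrt{\gamma/2}$, which is the left inequality of \eqref{eq:euclidean}.

For the set $S$ in Proposition~\ref{prop:extremal}(i), the vector $z=z(S)$ satisfies
\[
 \frac{\omega s}{2}\le\|z\|_1=\langle x,G_{SS}^{-1}\sign(z)\rangle\le\|x\|_{V^*}H\varphi(s).
\]
Since $\varphi(s)\le\varphi(d)$, this gives $\|x\|_{V^*}\ge\theta/(2\kappa H)$. The norm $V^*$ is absolute, so the supremum in $\|u\|_V=\sup_x\langle u,x\rangle/\|x\|_{V^*}$ may be restricted to unit vectors supported in $\supp(u)$. The right inequality of \eqref{eq:euclidean} follows.

Now let $\|w\|_{[s]}=1$, and let $u$ consist of the $\lfloor s/2\rfloor$ entries of $w$ of largest modulus. Then $1/\sqrt3\le\|u\|_2\le1$ and $\|w-u\|_\infty\le\sqrt{2/s}$. By \eqref{eq:euclidean},
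\[
 \frac{\kappa\theta^2\sqrt\gamma}{\sqrt6\,H}\le\|w\|_V\le\frac{2\kappa H}{\theta}+\sqrt2\,\kappa\le\frac{(2+\sqrt2)\kappa H}{\theta}.
\]
Therefore $D_s(V)\le\sqrt6(2+\sqrt2)H^2\gamma^{-1/2}\theta^{-3}$. Substituting $\gamma\ge1/H$ from \eqref{eq:trivial} and $\theta^2\ge s/(2n)$ completes the proof.
\end{proof}

In particular, suppose that a single design with $n\le d/2$ and $n=O(sL)$ has a bounded Hoffman constant in a symmetric norm. Then that norm has distortion $O(L^{3/2})$ from the top-$s$ norm.

\section{Hoffman Bounds in \texorpdfstring{$\ell_p$}{l-p} Norms}
\label{sec:lp}

For $p\ge2$, Lemma~\ref{lem:distortion} gives
\[
 D_s(\ell_p)=\max\bigl((d/s)^{1/p},\,s^{1/2-1/p}\bigr).
\]
The first term decreases in $p$ and the second increases. They meet at $p_*:=2\log d/\log s$. For $p<2$ a third behavior appears, which is attained by block-diagonal designs.

\begin{theorem}[The three $\ell_p$ regimes]
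\label{thm:lp}
Suppose that $4C_0sL\le n\le d/2$. Let $\mathcal H_p$ be the infimum of $\lambda H_s^{\ell_p}(A)$ over admissible $n\times d$ designs with $\gamma\ge1/2$. Then $cR_p\le\mathcal H_p\le CL^{\max(1/2,1/p)}R_p$, where
\[
 R_p=\begin{cases}
 (d/n)^{1/p}\,s^{1/p-1/2},&1\le p<2,\\[2pt]
 1+(d/s)^{1/p}\sqrt{s/n},&2\le p\le p_*,\\[2pt]
 1+s^{1-1/p}/\sqrt n,&p_*\le p\le\infty.
 \end{cases}
\]
\end{theorem}
\begin{proof}
For $p\ge2$, the lower bound follows from \eqref{eq:trivial} and Theorem~\ref{thm:main}. The upper bound follows from Bound~\ref{bound:upper} and \eqref{eq:rip} with $\delta=\sqrt{C_0sL/n}\le1/2$.

Let $p<2$. Take $x=e_j$ satisfying \eqref{eq:placement}, and let $v=v(S)$ for the set in Proposition~\ref{prop:extremal}(ii). From $\|v\|_2^2\le\|v\|_p^p\|v\|_\infty^{2-p}$ we obtain
\[
 \lambda H_s^{\ell_p}(A)\ge\|v\|_p\ge(d/n-1)^{1/p}(\gamma s/2)^{1/p-1/2},
\]
which is the lower bound.

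For the upper bound, put $n_0=\lceil4C_0sL\rceil\le n$ and take an $n_0\times d$ design with $\delta_{2s}\le1/2$ from \eqref{eq:rip}. Split its unit vectors into $b=\lfloor n/n_0\rfloor$ groups, each of size at most $d_0=\lceil d/b\rceil$. Note that $s\le d_0\le3dn_0/n$. Embed the groups isometrically in mutually orthogonal subspaces of $\R^n$. The resulting design has $\gamma\ge1/2$. Every $M_S$ is block diagonal with respect to the groups, so the $\ell_p$ norm of its inverse is the maximum over the groups. A vector $w$ supported on one group satisfies
\[
 \|w\|_{[s]}\le\|w\|_p\le d_0^{1/p-1/2}\|w\|_2\le d_0^{1/p}s^{-1/2}\|w\|_{[s]}.
\]
The proof of Bound~\ref{bound:upper}, applied within each group, now gives $\lambda H_s^{\ell_p}\le1+d_0^{1/p}s^{-1/2}\le CL^{1/p}R_p$.
\end{proof}

Up to logarithmic factors, the best exponent is therefore $p_*$. By Corollary~\ref{cor:samples}, its sample complexity is
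\[
 sD_s(\ell_{p_*})^2=s^{\,2-\log s/\log d}
\]
up to a factor $O(L)$, for fixed $K$. For example, let $d=s^3$ and ignore logarithms. The Euclidean norm costs $s^3$ samples and the maximum norm costs $s^2$. The norm $\ell_6$ costs $s^{5/3}$, and the top-$s$ norm costs $s$.

\section{Consequences for Statistical Conditions}
\label{sec:statistics}

\subsection{Uniform Mutual Incoherence Requires Quadratically Many Samples}

Theorem~\ref{thm:main} shows that a bounded $\ell_\infty$ Hoffman constant requires $n\gtrsim\min(d,s^2)$. This does not settle the cost of mutual incoherence, which restricts only $B_S$. For instance, the Gram matrix $(1-\rho)I+\rho\mathbf1\mathbf1^\top$ has $\|B_S\|_\infty<1$ for every $S$, while its curvature vanishes as $\rho\to1$. One might hope to save samples by using nearly parallel columns. The next theorem excludes this.

The proof replaces each column by a rescaled difference with its nearest neighbor, which removes the dependence on $\gamma$. It then uses a leave-one-out count in the spirit of the sampling lemma of \citet{gaertner}. For the logarithmic factor we use the rank bound of \citet{alon}: if a real $N\times N$ matrix has unit diagonal and off-diagonal entries of modulus at most $\varepsilon\in[N^{-1/2},1/2)$, then its rank is at least $c\log N/(\varepsilon^2\log(1/\varepsilon))$.

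\begin{theorem}[Mutual incoherence without curvature]
\label{thm:mic}
Let $s\ge3$. Suppose that $A$ is admissible and $\|B_S\|_\infty\le1$ for every $|S|\le s$. Then
\begin{equation}
\label{eq:mic}
 \frac1n\le\frac2d+\frac{16}{(s-2)^2}.
\end{equation}
In particular, $s\le2+\sqrt{32n}$ if $d\ge4n$. If $s\ge11$, then also $n\ge c\min(d,\,s^2\log d/\log s)$.
\end{theorem}
\begin{proof}
Let $P_S$ be the orthogonal projection onto the span of $\{a_k:k\in S\}$. The hypothesis says that, for $|S|\le s$ and every $i\in[d]$,
\begin{equation}
\label{eq:hull}
 P_Sa_i=\sum_{k\in S}b_ka_k\quad\text{with}\quad\|b\|_1\le1 .
\end{equation}

\emph{Step 1: nearest neighbors.} Rank the unordered pairs $\{j,k\}$ by $|G_{jk}|$, breaking ties in a fixed way. Let $\{j,\pi(j)\}$ be the highest pair containing $j$, and put $\mu_j=|G_{j\pi(j)}|<1$. These pairs form a forest, because the lowest pair on a cycle would be chosen by neither endpoint. The larger class $J$ of a two-coloring of this forest has size $N\ge d/2$ and satisfies $\pi(J)\cap J=\emptyset$.

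For $j\in J$, choose $\xi_j\in\{\pm1\}$ with $\xi_jG_{j\pi(j)}=\mu_j$, and define
\[
 \psi_j:=\frac{a_j-\xi_ja_{\pi(j)}}{1-\mu_j}.
\]
Then $\langle\psi_j,a_j\rangle=1$ and $\langle\psi_j,a_{\pi(j)}\rangle=-\xi_j$. Since $\psi_j$ is fixed by $P_{\{j,\pi(j)\}}$, equation \eqref{eq:hull} gives $|\langle\psi_j,a_i\rangle|\le1$ for every $i$. A second use of \eqref{eq:hull} gives
\begin{equation}
\label{eq:two}
 |\langle\psi_j,(I-P_S)a_i\rangle|\le2\qquad(i\in[d],\ |S|\le s).
\end{equation}
Suppose moreover that $\pi(j)\in S$ and $j\notin S$, and let $b$ be the coefficient vector of $P_Sa_j$. The residual $(I-P_S)a_j$ is orthogonal to $a_{\pi(j)}$, and $|G_{jk}|\le\mu_j$ for $k\ne j$. Hence
\begin{equation}
\label{eq:one}
 \langle\psi_j,(I-P_S)a_j\rangle=\frac{1-\sum_{k\in S}b_kG_{jk}}{1-\mu_j}\ge1 .
\end{equation}

\emph{Step 2: linear relations have large coefficients.} Put $m=\lfloor(s-1)/2\rfloor$. We claim that, for $j\in J$,
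\begin{equation}
\label{eq:relation}
 \psi_j=\sum_{k\in J\setminus\{j\}}x_k\psi_k\quad\Longrightarrow\quad\|x\|_1\ge m/2.
\end{equation}
In such a relation $x\ne0$. Draw $k_1,\dots,k_m$ independently, choosing $k$ with probability $|x_k|/\|x\|_1$. Define
\[
 S=\{\pi(j)\}\cup\bigcup_{t=1}^m\{k_t,\pi(k_t)\},
\]
and define $S_t$ in the same way with the $t$th draw omitted. All these sets have at most $s$ elements and contain $\pi(j)$. None contains $j$, because $\pi(J)\cap J=\emptyset$.

Let $r=(I-P_S)a_j$ and $r_t=(I-P_{S_t})a_j$. The vector $r_t$ is independent of $k_t$, so \eqref{eq:one} gives
\begin{equation}
\label{eq:average}
 \mathbb E|\langle\psi_{k_t},r_t\rangle|
 =\mathbb E\sum_k\frac{|x_k|}{\|x\|_1}|\langle\psi_k,r_t\rangle|
 \ge\frac{\mathbb E\langle\psi_j,r_t\rangle}{\|x\|_1}\ge\frac1{\|x\|_1}.
\end{equation}
Write $a_j=r+\sum_{i\in S}b_ia_i$ with $\|b\|_1\le1$. Applying $I-P_{S_t}$ gives
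\[
 r_t=r+\sum_{i\in S\setminus S_t}b_i(I-P_{S_t})a_i .
\]
Both $k_t$ and $\pi(k_t)$ lie in $S$, so $\psi_{k_t}\perp r$. By \eqref{eq:two},
\[
 |\langle\psi_{k_t},r_t\rangle|\le2\sum_{i\in S\setminus S_t}|b_i| .
\]
An element of $S\setminus S_t$ is contributed by the $t$th draw alone, so these $m$ sets are disjoint. Thus $\sum_t|\langle\psi_{k_t},r_t\rangle|\le2$. Summing \eqref{eq:average} over $t$ proves \eqref{eq:relation}.

\emph{Step 3: rank.} By linear programming duality, the least value of $\|x\|_1$ in \eqref{eq:relation} equals
\[
 \sup\bigl\{\langle u,\psi_j\rangle:\ |\langle u,\psi_k\rangle|\le1\text{ for all }k\in J\setminus\{j\}\bigr\},
\]
both being infinite if no relation exists. After rescaling, we obtain $u_j\in\R^n$ with $\langle u_j,\psi_j\rangle=1$ and $|\langle u_j,\psi_k\rangle|\le2/m$ for $k\in J\setminus\{j\}$. The matrix $W=(\langle u_j,\psi_k\rangle)_{j,k\in J}$ has rank at most $n$. Its trace is at most the sum of its singular values, so
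\[
 N^2=(\tr W)^2\le n\|W\|_F^2\le n\bigl(N+4N^2/m^2\bigr).
\]
Using $N\ge d/2$ and $m\ge(s-2)/2$ gives \eqref{eq:mic}.

If $s\ge11$, then $\varepsilon:=2/m<1/2$. When $\varepsilon<N^{-1/2}$, the last display gives $n\ge N/2$. Otherwise Alon's bound applies to $W$ and gives $n\ge cs^2\log d/\log s$.
\end{proof}

The order $\min(d,s^2)$ is attained when $d$ is polynomial in $s$; see Appendix~\ref{app:log}. The hypothesis of Theorem~\ref{thm:mic} is necessary for two familiar uniform guarantees~\citep{zhao,tropp}, and we recall the reasons.
\begin{itemize}
\item \textbf{Sign recovery by the LASSO.} Suppose that $y=A\beta^*$ and that, at some positive penalty, a solution has the same signs as $\beta^*$. The KKT equations on $S=\supp(\beta^*)$ give $g_{S^c}=B_S\sign(\beta_S^*)$. If this happens for every $s$-sparse $\beta^*$, then $\|B_S\|_\infty\le1$ for all $|S|\le s$.
\item \textbf{Orthogonal matching pursuit.} Suppose that row $j$ of $B_S$ is a vector $b$ with $\|b\|_1>1$. Choose $y$ in the span of the columns in $S$ with $\langle a_k,y\rangle=\sign(b_k)$ for $k\in S$. Then $\langle a_j,y\rangle=\|b\|_1>1$, so the first selected feature is false.
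\end{itemize}
Thus, on every admissible design with $d\ge4n$ and $s>2+\sqrt{32n}$, each method fails in this sense on some noiseless $s$-sparse signal.

\subsection{Curvature Is Insufficient in Every Absolute Norm}

\citet{cmy} use an equicorrelated model to show that restricted eigenvalue bounds do not control the Euclidean constant. That model has a bounded $\ell_\infty$ constant, so it leaves open whether every design with good curvature has some favorable norm. This is false for absolute norms, the class used in their decomposition.

\begin{proposition}[A design with no favorable absolute norm]
\label{prop:re}
For even $s$, there is an admissible design with $d=2s$ and $G\succeq I/6$ such that $H_s^V(A)\ge\sqrt s/\lambda$ for every absolute norm $V$.
\end{proposition}
\begin{proof}
In $\R^s$, let $e=(1,\dots,1)/\sqrt s$ and $u=(1,-1,\dots,1,-1)/\sqrt s$. Set
\[
 P=\frac13(I+2s\,ee^\top),\qquad Q=\frac{\sqrt s}3(eu^\top+ue^\top),\qquad
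 G=\begin{pmatrix}P&Q\\Q&P\end{pmatrix}.
\]
The matrix $G$ has unit diagonal, and its eigenvalues are those of $P\pm Q$. On the span of $e$ and $u$, the matrices $3(P\pm Q)$ have trace $2s+2$ and determinant $s+1$, so their eigenvalues there are at least $1/2$. On the orthogonal complement they equal the identity. Hence $G\succeq I/6$, and $A=\sqrt d\,G^{1/2}$ is admissible.

We have $QP^{-1}u=\sqrt s\,e$. Take $S$ to be the first block with residual $(u,0)$, and then the second block with residual $(0,u)$. Since $V$ is absolute,
\[
 \lambda H_s^V(A)\|(e,0)\|_V\ge\sqrt s\,\|(0,e)\|_V,\qquad
 \lambda H_s^V(A)\|(0,e)\|_V\ge\sqrt s\,\|(e,0)\|_V .
\]
Multiplying these inequalities proves the claim.
\end{proof}

The lower bound persists when further columns, orthogonal to these, are appended. The order $\sqrt s$ is the worst possible for fixed $\gamma$. Indeed, each row $b$ of $B_S$ satisfies $\gamma\|b\|_2^2\le1$, so every admissible design has
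\[
 H_s^{\ell_\infty}(A)\le\max\left(\frac{\sqrt s}{\gamma},\ \frac{1+\sqrt{s/\gamma}}{\lambda}\right).
\]

\section{Discussion}
\label{sec:discussion}

We have treated the norm in a Hoffman bound as a variable to be optimized together with the design. The growth of the Euclidean constant with $d$ and the quadratic sample cost of the maximum norm are two instances of one lower bound. Both measure distortion from the top-$s$ norm, which is essentially the only symmetric norm compatible with the sample size of sparse estimation. This optimality concerns the least attainable sample size. On a particular design, or a particular support, another norm may give a smaller constant.

Three questions remain unresolved here.
\begin{itemize}
\item \textbf{Interaction bounds above one.} Theorem~\ref{thm:mic} uses the threshold $1$ in \eqref{eq:one}. For a larger constant bound on $\|B_S\|_\infty$, our quadratic lower bound needs $\gamma$ to be bounded below. We do not know whether that assumption can be removed.
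\item \textbf{Logarithmic factors.} Corollary~\ref{cor:samples} leaves a factor of order $L$. Its behavior for a given norm is not determined by our arguments.
\item \textbf{Norms that are not $2$-convex.} Theorem~\ref{thm:unique} gives a polynomial relation between distortion and sample size for all symmetric norms. The block construction in Theorem~\ref{thm:lp} suggests that a sharp formula should also optimize over a block size.
\end{itemize}

\appendix

\section{The Logarithmic Factor in the Sample Complexity}
\label{app:log}

Two standard arguments show that both bounds in Corollary~\ref{cor:samples} can have the correct order.

\subsection{A Packing Bound for Arbitrary Norms}

Suppose that $H_s^V(A)\le K$ in some norm, so that $\gamma\ge1/K$ by \eqref{eq:trivial}. Put $k=\lfloor s/2\rfloor$. There are at least $(d/(4k))^{k/2}$ subsets of $[d]$ of size $k$ whose pairwise intersections have size less than $k/2$~\citep[Lemma 10.12]{foucart}. On each subset, averaging over signs gives a signed sum of the $a_j$ of length at most $\sqrt k$.

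The coefficient vectors of two such sums differ by an $s$-sparse vector of length at least $\sqrt k$. The sums are therefore at distance at least $\sqrt{k/K}$ from each other. Comparing volumes in $\R^n$ gives
\[
 (d/(4k))^{k/2}\le(1+2\sqrt K)^n .
\]
Together with $n\ge s$, this yields $N_K(V)\ge c\,sL/\log(1+2\sqrt K)$ for every norm $V$. By Corollary~\ref{cor:samples}, the top-$s$ norm has $N_K=\Theta(sL)$ for fixed $K$.

\subsection{The Maximum Norm in Polynomial Dimension}

For a prime $q$ and an integer $0<r<q$, \citet{devore} constructs $q^{r+1}$ unit vectors in $\R^{q^2}$ whose pairwise inner products lie in $[0,r/q]$. If $d\le s^r$, choose a prime $q\in[2rs,4rs]$ and keep $d$ of these vectors. Every $s$-sparse $z$ then satisfies $\|(G-I)z\|_\infty\le\|z\|_\infty/2$.

It follows that the design is admissible, $\|G_{SS}^{-1}\|_\infty\le2$ and $\|B_S\|_\infty\le1$ for $|S|\le s$. Hence $H_s^{\ell_\infty}(A)\le2$ at $\lambda=1$, with $n\le16r^2s^2$. For fixed $r$ and $K$, this matches the lower bounds in Corollary~\ref{cor:samples} and Theorem~\ref{thm:mic} up to constants when $d\ge s^2$. When $d<s^2$, the design $\sqrt d\,I_d$ matches them.

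\end{document}
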